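# L₁-regularized Quantile Regression with Many Regressors: An Elementary Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (2019) showed that L₁-regularized quantile regression (l₁-QR) has estimation error of order $\sqrt{s\log p/n}$ under hard sparsity and $\sqrt R(\log p/n)^{1/4}$ under soft sparsity. The assumptions are sub-Gaussian regressors, a population restricted eigenvalue condition and a local lower bound on the error density. This paper gives one short, self-contained proof of both results, with the same assumptions, penalty levels and order of failure probability. Reweighting the observations with small errors bounds the nonlinear part of the check loss from below, up to a constant, by a sublinear function with known mean. That function needs to be controlled at only finitely many points. The proof uses no symmetrization, contraction principle, concentration inequality for suprema, curvature bound for the expected loss, or localization.

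KEY WORDS: Convexity, hard sparsity, L₁ penalty, Maurey's empirical method, regularized quantile regression, soft sparsity.

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) describes how regressors act on each part of the distribution of a response, and it requires no moments of the errors. When the number of regressors is fixed, its large-sample theory has a very short derivation. For the median, Pollard (1991) studies the criterion at one parameter value at a time and lets convexity supply the uniformity.

The proofs are heavier when the number of regressors $p$ exceeds the sample size $n$. Belloni and Chernozhukov (2011) obtained the rate $\sqrt{s\log(p\vee n)/n}$ for l₁-QR with $s$ active regressors. They bound the expected loss from below by a quadratic and, following van de Geer (2008), control the empirical process by the contraction principle. Chinot et al. (2020) treat general convex Lipschitz losses through a local Bernstein condition and Gaussian mean widths. Lie Wang (2013) analyzes the median by a net of sparse vectors and a block decomposition of the error. His design is fixed, and its sample eigenvalue conditions are assumed.

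Our subject is the main result of Lan Wang (2019): the estimation error bound in Theorem 3.2 of that paper, together with its soft sparsity counterpart, Theorem 3.3. These theorems impose only population conditions on the design, and they need neither smoothness of the error density nor an upper bound on it. Wang and He (2024) later obtained bounds of this type by a subgradient analysis. We ask two questions.

- Can these theorems be proved from tail bounds for finitely many sample means?
- Can a single argument cover both kinds of sparsity?

The *first contribution* is such a proof. The nonlinear part of the check loss is a sum of hinge functions whose kinks lie at distance $|\epsilon_i|$ from the origin. We keep the terms with $|\epsilon_i|\le h$, move their kinks to the origin at a cost of $h$ each, and weight them by the reciprocal of the error density. The resulting function of $\gamma$ is sublinear and has mean exactly $\mathrm E|X'\gamma|$. Sublinearity then carries an estimate on a finite set to all of $\mathbb R^p$.

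The *second contribution* is a single finite-sample inequality, from which both theorems follow by choosing an index set and an integer.

Section 2 describes the model. Section 3 states the results and compares the argument with earlier ones. Section 4 concludes. The appendices contain all the proofs.

## 2 The quantile regression model in high dimension

### 2.1 Background

Fix $0<\tau<1$ and $p\ge2$. We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=X_i'\beta^*+\epsilon_i,\qquad P(\epsilon_i\le0\mid X_i)=\tau. \tag{1}$$
Each $X_i$ is distributed as $X=(1,X_-')'\in\mathbb R^p$, and $\Sigma=\mathrm E(XX')$. The errors may be heteroscedastic.

For $z\in\mathbb R^p$, the vector $z_-$ omits the first coordinate and $z_S$ keeps the coordinates in $S$. The standard basis is $e_1,\dots,e_p$. For real $x$ we write $x_+=\max\{x,0\}$.

### 2.2 Hard and Soft Sparsity

Sparsity concerns the slopes only. *Hard sparsity* means that $\beta^*_-$ has at most $s-1$ nonzero entries. *Soft sparsity* means that $\|\beta^*_-\|_1\le R$.

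## 3 Estimation error bounds

### 3.1 The Estimator and Its Loss

Let $\rho_\tau(u)=u\{\tau-\mathrm I(u<0)\}$. The l₁-QR estimator $\widehat\beta$ is any minimizer of
$$n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\|\beta_-\|_1 .$$
Put $\widehat\gamma=\widehat\beta-\beta^*$ and $Q_n(\gamma)=n^{-1}\sum_i\rho_\tau(\epsilon_i-X_i'\gamma)$. Let $\xi_i=\mathrm I(\epsilon_i\le0)-\tau$. Let $\zeta_i=1$ if $\epsilon_i>0$, and $\zeta_i=-1$ otherwise.

We have $\rho_\tau(u)=\tau u+(-u)_+=(\tau-1)u+u_+$. Using the first form when $\epsilon_i>0$ and the second when $\epsilon_i\le0$ gives a version of the identity of Knight (1998):
$$Q_n(\gamma)-Q_n(0)=W_n'\gamma+B_n(\gamma), \tag{2}$$
where
$$W_n=n^{-1}\sum_{i=1}^n\xi_iX_i,\qquad B_n(\gamma)=n^{-1}\sum_{i=1}^n\big(\zeta_iX_i'\gamma-|\epsilon_i|\big)_+\ge0 .$$
Fix $c>1$ and define the event $\Lambda_n=\{\lambda\ge c\|W_n\|_\infty\}$.

### 3.2 The Restricted Set

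Let $c_1=2c/(c-1)$. For an index set $S$ containing $1$, define
$$M_S(\gamma)=\|\gamma_S\|_1+\|\beta^*_{S^c}\|_1,\qquad \Gamma(S)=\{\gamma\in\mathbb R^p:\|\gamma\|_1\le c_1M_S(\gamma)\}.$$

**Lemma 3.1** *On $\Lambda_n$, for every $S$ containing $1$, we have $\widehat\gamma\in\Gamma(S)$ and $B_n(\widehat\gamma)\le2\lambda M_S(\widehat\gamma)$.*

**Remark 1.** This is the usual basic inequality for the Lasso; see Bickel et al. (2009), Belloni and Chernozhukov (2011) and Negahban et al. (2012). Let $S_a=\{1\}\cup\{j:|\beta_j^*|>a\}$. Since $c_1=1+(c+1)/(c-1)$, the set $\Gamma(S_a)$ is exactly the cone $\Gamma_H$ of Wang (2019) when $a=0$. It is that paper's set $\Gamma_W$ when $a>0$.

### 3.3 The Assumptions

**Assumption 1.** Model (1) holds. Given $X_i$, the error $\epsilon_i$ has a density $f_i(t)=f_i(t\mid X_i)$, and $f_i(t)\ge m_0$ for $|t|\le b_0$. The positive constants $m_0$ and $b_0$ are the same for all $i$.

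**Assumption 2.** For some $\sigma_x>0$ and all $v\in\mathbb R^{p-1}$, $\ \mathrm E\exp(X_-'v)\le\exp(\sigma_x^2\|v\|_2^2/2)$.

**Assumption 3.** For some $m_1>0$ and some index set $A$ containing $1$, $\ v'\Sigma v\ge m_1\|v\|_2^2$ for all $v\in\Gamma(A)$.

By Remark 1, the assumptions of Wang (2019) are the case $A=S_a$, whatever threshold $a$ is used. Throughout, we write
$$\sigma=\max\{\sigma_x,1\},\qquad N(z)=\mathrm E|X'z| .$$
Thus $N$ is a nonrandom seminorm on $\mathbb R^p$. The penalty level is that of Wang (2019):
$$\lambda=k_0\sqrt{\log p/n},\qquad k_0\ge c\max\{2\sigma_x,1\}. \tag{3}$$
The next lemma collects routine consequences of sub-Gaussianity.

**Lemma 3.2** *Under Assumptions 1 and 2, the following hold.*

*(i) For every $z$, $\ \mathrm E\cosh(X'z)\le\exp(\sigma^2\|z\|_2^2/2)$ and $N(z)\le\sigma\|z\|_2$.*

*(ii) If $z'\Sigma z\ge m_1\|z\|_2^2$, then $N(z)\ge m_1^{3/2}\|z\|_2/(4\sigma^2)$.*

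*(iii) If $\lambda$ satisfies (3), then $P(\Lambda_n)\ge1-2/p$.*

### 3.4 A Linear Lower Bound for the Loss

The following lemma is the heart of the argument.

**Lemma 3.3** *Suppose Assumptions 1 and 2 hold. Let $0<h\le b_0$, let $0<\delta\le1/2$, and let $k$ be a positive integer. With probability at least*
$$1-2(2p+1)^{2k}\exp\{-n(m_0h\delta)^2/(4\sigma^2)\},$$
*every $\gamma\in\mathbb R^p$ satisfies*
$$N(\gamma)\le\frac{B_n(\gamma)}{m_0h}+3h+\delta\|\gamma\|_2+\frac{3\sigma\|\gamma\|_1}{\sqrt k}. \tag{4}$$

**Remark 2.** The usual argument bounds the loss from below by a parabola. This is possible only near the origin, so the estimator must first be localized. Inequality (4) plays the role of one tangent line to such a parabola, and it holds on all of $\mathbb R^p$. One line suffices because the upper bound on $B_n(\widehat\gamma)$ in Lemma 3.1 also grows linearly.

**Remark 3.** The proof of Lemma 3.3 borrows three ideas.

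- Approximating a vector by an average of randomly drawn coordinate vectors is Maurey's empirical method (Pisier (1981)). Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7) use it to extend lower bounds for quadratic forms from sparse vectors to all vectors; see also Rudelson and Zhou (2013). These are the closest antecedents of our extension step.
- Deriving a lower bound for a convex function from two-sided bounds on a finite set is the mechanism of the convexity lemma in Pollard (1991).
- Relying only on observations with small errors is familiar from the analysis of the Huber loss, for example in d'Orsi et al. (2021).

What we add is the weighted sublinear minorant (7), which lets these ideas apply to the check loss when the density has no upper bound.

### 3.5 The Error Bounds

**Theorem 3.4** *Suppose Assumptions 1–3 hold and $\lambda$ satisfies (3). There is a constant $C$, depending only on $(c,\sigma_x,m_0,m_1)$, with the following property. Let $S$ contain $1$, and let $s\ge|S|$ be an integer with $C\lambda\sqrt s\le b_0$. Then, with probability at least $1-3/p$, every minimizer $\widehat\beta$ satisfies*
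$$\|\widehat\beta-\beta^*\|_2\le C\lambda\sqrt s+\frac{2\|\beta^*_{S^c}\|_1}{\sqrt s}. \tag{5}$$

The next two statements are Theorems 3.2 and 3.3 of Wang (2019), with the unspecified constant in the probability equal to $3$.

**Theorem 3.5** *(hard sparsity) Suppose Assumptions 1–3 and hard sparsity hold, and $\lambda$ satisfies (3). Let*
$$1\le s\le a_0n^{\eta_0},\qquad a_1n^{\eta_1}\le p\le a_2\exp(n^{\eta_2}),$$
*where the $a_j$ and $\eta_j$ are positive constants and $\eta_0+\eta_2<1$. Then there are constants $N_0$ and $\Delta_0$, not depending on $(n,s,p)$, such that for all $n>N_0$ and $\Delta>\Delta_0$,*
$$P\big(\|\widehat\beta-\beta^*\|_2\le\Delta\sqrt{s\log p/n}\big)\ge1-3/p .$$

**Theorem 3.6** *(soft sparsity) Suppose Assumptions 1–3 and soft sparsity hold, and $\lambda$ satisfies (3). Let*
$$a_0n^{-\eta_0}\le R\le a_1n^{\eta_1},\qquad a_2n^{\eta_2}\le p\le a_3\exp(n^{\eta_3}),$$
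*where the $a_j$ and $\eta_j$ are positive constants and $\max\{\eta_0,\eta_1\}<(1-\eta_3)/2$. Then there are constants $N_0'$ and $\Delta_0'$, not depending on $(n,R,p)$, such that for all $n>N_0'$ and $\Delta>\Delta_0'$,*
$$P\big(\|\widehat\beta-\beta^*\|_2\le\Delta\sqrt R(\log p/n)^{1/4}\big)\ge1-3/p .$$

**Remark 4.** Our proof shares the basic inequality and the bound on $P(\Lambda_n)$ with that of Wang (2019). The latter then takes the following steps, once for each kind of sparsity:

- reduction to a sphere inside the restricted set;
- a quadratic lower bound for the expected loss, with a truncation remainder;
- symmetrization for probabilities;
- a uniform upper bound for the sample quadratic form, and a conditional maximal inequality;
- Massart's concentration inequality;
- the Ledoux–Talagrand contraction principle.

Using contraction in exponential form, as Belloni and Chernozhukov (2011) do, shortens this list. It still leaves localization, curvature, symmetrization and contraction. Here all of these are replaced by Lemma 3.3 and one application of Hölder's inequality. Lie Wang (2013) also works with union bounds, but assumes a lower bound on $n^{-1}\sum_i|X_i'\gamma|$ over the cone. No such sample condition is assumed or cited here. The proofs in Wang and He (2024) were not available to us and are not part of this comparison.

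**Remark 5.** Bounds of the form (5) are standard in compressed sensing (Candès et al. (2006)). Theorem 3.4 needs no growth conditions on $p$ beyond $C\lambda\sqrt s\le b_0$, and it allows $b_0$ to shrink at the rate $\lambda\sqrt s$.

**Remark 6.** The statements in Wang (2019) leave their constants unspecified, and we have not optimized ours. Our $C$ grows like $m_1^{-9/2}$ as $m_1\to0$, whereas the constant exhibited in the original proof grows like $m_1^{-1}$.

## 4 Concluding remarks

Both estimation error bounds for l₁-QR follow from Chernoff's bound applied to finitely many sample means. These are the $p$ coordinates of $W_n$ and the values of one sublinear function at a set of integer points. The rest of the argument takes place with the sample held fixed. The minimax lower bounds and prediction bounds in Wang (2019) are separate results and are not treated here.

## A Proofs of the theorems

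**Proof of Theorem 3.4.** Set
$$\delta=\frac{m_1^{3/2}}{16\sigma^2},\qquad K=\Big\lceil\frac{3\sigma c_1}{\delta}\Big\rceil,\qquad C=\frac{18K}{m_0\delta^2},\qquad k=K^2s,\qquad h=\frac{6\lambda\sqrt k}{m_0\delta}.$$
Assumption 3 with $v=e_1$ gives $m_1\le1$, so $\delta\le1/2$. Also $h\le3h/\delta=C\lambda\sqrt s\le b_0$. Hence Lemma 3.3 applies.

Since $k_0\ge\sigma$, we have
$$n(m_0h\delta)^2/(4\sigma^2)=9kn\lambda^2/\sigma^2\ge9k\log p .$$
Since $2p+1\le p^3$, inequality (4) fails with probability at most $2p^{-3k}\le1/p$. By Lemma 3.2(iii), both (4) and $\Lambda_n$ hold with probability at least $1-3/p$. We work on this event.

Lemma 3.1 gives $\widehat\gamma\in\Gamma(A)$. Assumption 3 and Lemma 3.2(ii) therefore give $N(\widehat\gamma)\ge4\delta\|\widehat\gamma\|_2$. With $M=M_S(\widehat\gamma)$, Lemma 3.1 also gives
$$\frac{B_n(\widehat\gamma)}{m_0h}\le\frac{\delta M}{3\sqrt k}\le\frac{\delta M}{\sqrt s},\qquad \frac{3\sigma\|\widehat\gamma\|_1}{\sqrt k}\le\frac{3\sigma c_1M}{K\sqrt s}\le\frac{\delta M}{\sqrt s}.$$
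Insert these three bounds into (4) and use $M\le\sqrt s\|\widehat\gamma\|_2+\|\beta^*_{S^c}\|_1$:
$$4\delta\|\widehat\gamma\|_2\le3h+3\delta\|\widehat\gamma\|_2+\frac{2\delta\|\beta^*_{S^c}\|_1}{\sqrt s}.$$
Since $3h/\delta=C\lambda\sqrt s$, this is (5). $\square$

**Proof of Theorem 3.5.** The growth conditions give $p\to\infty$ and $s\log p/n=O(n^{\eta_0+\eta_2-1})\to0$, uniformly over admissible $(s,p)$. So $p\ge2$ and $C\lambda\sqrt s\le b_0$ for all $n$ beyond some $N_0$. Apply Theorem 3.4 with the set $S=\{1\}\cup\{j:\beta^*_j\ne0\}$ and the integer $|S|\le s$. The last term in (5) vanishes, and $\Delta_0=Ck_0$ works. $\square$

**Proof of Theorem 3.6.** Here $\lambda=O(n^{-(1-\eta_3)/2})$. Hence $p\to\infty$, $\lambda/R\to0$ and $\lambda R\to0$, uniformly over admissible $(R,p)$. For all $n$ beyond some $N_0'$ we thus have $p\ge2$, $\lambda\le R$ and $C\sqrt{2\lambda R}\le b_0$.

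Apply Theorem 3.4 with $S=\{1\}$ and $s=\lceil R/\lambda\rceil\le2R/\lambda$. The right side of (5) is at most $(\sqrt2C+2)\sqrt{\lambda R}$, so $\Delta_0'=(\sqrt2C+2)\sqrt{k_0}$ works. $\square$

## B Proofs of the lemmas

We use Chernoff's bound in the following form. If $Z_1,\dots,Z_n$ are independent and $\mathrm Ee^{uZ_i}\le e^{u^2\nu^2/2}$ for all real $u$, then for $t>0$,
$$P\Big(\Big|n^{-1}\sum_{i=1}^nZ_i\Big|>t\Big)\le2\exp\{-nt^2/(2\nu^2)\}. \tag{6}$$
We also use the lemma of Hoeffding (1963): a centered variable $Z$ with values in an interval of length one satisfies $\mathrm Ee^{uZ}\le e^{u^2/8}$.

**Proof of Lemma 3.1.** The difference $|\beta_j^*|-|\beta_j^*+\widehat\gamma_j|$ is at most $|\widehat\gamma_j|$, and also at most $2|\beta_j^*|-|\widehat\gamma_j|$. Use the first bound on $S\setminus\{1\}$ and the second on $S^c$. Optimality of $\widehat\beta$ gives
$$Q_n(\widehat\gamma)-Q_n(0)\le\lambda\big(\|\beta^*_-\|_1-\|\widehat\beta_-\|_1\big)\le\lambda\{2M_S(\widehat\gamma)-\|\widehat\gamma\|_1\}.$$
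On $\Lambda_n$ we have $|W_n'\widehat\gamma|\le\lambda\|\widehat\gamma\|_1/c$. By (2),
$$0\le B_n(\widehat\gamma)\le\lambda\{2M_S(\widehat\gamma)-(1-1/c)\|\widehat\gamma\|_1\}.$$
Both claims follow. $\square$

**Proof of Lemma 3.2.** (i) Assumption 2 and $\cosh x\le e^{x^2/2}$ give
$$\mathrm E\cosh(X'z)\le\cosh(z_1)\exp(\sigma_x^2\|z_-\|_2^2/2)\le\exp(\sigma^2\|z\|_2^2/2).$$
Replace $z$ by $uz$, use $\cosh x\ge1+x^2/2$, and let $u\to0$. This gives $N(z)^2\le\mathrm E(X'z)^2\le\sigma^2\|z\|_2^2$.

(ii) By homogeneity, assume $\|z\|_2=1/\sigma$. Part (i) and $\cosh x\ge1+x^4/24$ give $\mathrm E(X'z)^4\le24(\sqrt e-1)\le16$. By Hölder's inequality,
$$N(z)\ge\frac{\{\mathrm E(X'z)^2\}^{3/2}}{\{\mathrm E(X'z)^4\}^{1/2}}\ge\frac{m_1^{3/2}}{4\sigma^3}=\frac{m_1^{3/2}\|z\|_2}{4\sigma^2}.$$

(iii) By (1), $\xi_i$ is centered and independent of $X_i$, and $|\xi_i|\le1$. Hence $\mathrm E\exp(u\xi_iX_{ij})\le\exp(u^2\nu^2/2)$ with $\nu=\max\{\sigma_x,1/2\}$. For $j\ge2$ this follows from Assumption 2 by conditioning on $\xi_i$, and for $j=1$ it is Hoeffding's lemma. By (3), $\lambda/c\ge2\nu\sqrt{\log p/n}$. Now (6) and a union bound give $P(\Lambda_n^c)\le2p\cdot p^{-2}$. $\square$

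**Proof of Lemma 3.3.**

*Step 1: a sublinear minorant.* Let $w_i=1/\{hf_i(\epsilon_i)\}$ if $|\epsilon_i|\le h$, and $w_i=0$ otherwise. Then $0\le w_i\le1/(m_0h)$. Define
$$G(z)=n^{-1}\sum_{i=1}^nw_i(\zeta_iX_i'z)_+ .$$
The function $G$ is positively homogeneous and subadditive, hence convex. The weight cancels the density:
$$\mathrm E\{w_i(\zeta_iX_i'z)_+\mid X_i\}=\frac1h\int_{-h}^h\{\mathrm{sign}(t)X_i'z\}_+\,dt=|X_i'z| .$$
So $\mathrm EG(z)=N(z)$.

Whenever $w_i\ne0$, we have $x_+\le(x-|\epsilon_i|)_++h$ for all real $x$. Also $n^{-1}\sum_iw_i=G(e_1)+G(-e_1)$, because $X_{i1}=1$. Therefore, for all $\gamma$,
$$G(\gamma)\le\frac{B_n(\gamma)}{m_0h}+h\{G(e_1)+G(-e_1)\}. \tag{7}$$

*Step 2: finitely many points.* Fix $z\ne0$ and put $Z_i=w_i(\zeta_iX_i'z)_+$, so that $|Z_i|\le|X_i'z|/(m_0h)$. Jensen's inequality, the inequality $ab\le\{(a+b)/2\}^2$ and Lemma 3.2(i) give, in turn,
$$\mathrm Ee^{u(Z_i-\mathrm EZ_i)}\le\mathrm Ee^{uZ_i}\,\mathrm Ee^{-uZ_i}\le\{\mathrm E\cosh(uZ_i)\}^2\le\exp\{u^2\sigma^2\|z\|_2^2/(m_0h)^2\}.$$
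By (6), the inequality
$$|G(z)-N(z)|\le\delta\|z\|_2 \tag{8}$$
fails with probability at most $2\exp\{-n(m_0h\delta)^2/(4\sigma^2)\}$.

Let $\mathcal Z=\{z\in\mathbb Z^p:\|z\|_1\le2k\}$. Each of its points is a sum of $2k$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$, so $|\mathcal Z|\le(2p+1)^{2k}$. With the probability stated in the lemma, (8) therefore holds on $\mathcal Z$. By homogeneity, it then holds at all positive multiples of points of $\mathcal Z$.

Fix a sample for which this is so. As $N(\pm e_1)=1$, the last term of (7) is at most $2(1+\delta)h\le3h$.

*Step 3: all points.* The case $\gamma=0$ is trivial, so let $\gamma\ne0$ and put $d=\|\gamma\|_1/\sqrt k$. Consider the random vector equal to $\|\gamma\|_1\,\mathrm{sign}(\gamma_j)e_j$ with probability $|\gamma_j|/\|\gamma\|_1$. It has mean $\gamma$ and Euclidean norm $\|\gamma\|_1$. Let $U$ and $V$ be independent, each an average of $k$ independent copies of this vector. Write $\mathrm E^*$ for expectation over $(U,V)$ alone. Then
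$$\mathrm E^*U=\mathrm E^*V=\gamma,\qquad \mathrm E^*\|U-\gamma\|_2^2\le d^2,\qquad \mathrm E^*\|U-V\|_2^2\le2d^2 .$$
Both $U$ and $U-V$ lie in $(\|\gamma\|_1/k)\mathcal Z$, so (8) applies to them.

Jensen's inequality in $V$, followed by (8) and Lemma 3.2(i), gives
$$\mathrm E^*G(U-\gamma)\le\mathrm E^*G(U-V)\le(\sigma+\delta)\,\mathrm E^*\|U-V\|_2\le\sqrt2(\sigma+\delta)d .$$
Using the convexity of $N$, then (8), then the subadditivity of $G$, we obtain
$$\begin{aligned}N(\gamma)\le\mathrm E^*N(U)&\le\mathrm E^*G(U)+\delta\,\mathrm E^*\|U\|_2\\&\le G(\gamma)+\mathrm E^*G(U-\gamma)+\delta(\|\gamma\|_2+d)\\&\le G(\gamma)+\delta\|\gamma\|_2+3\sigma d .\end{aligned}$$
The last line uses $\sqrt2(\sigma+\delta)+\delta\le3\sigma$, which holds because $\delta\le\sigma/2$. Combining this with (7) proves (4). $\square$
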